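\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Large Deviations for Constrained Sampling: A Direct Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew-reflected non-reversible Langevin dynamics (SRNLD) is used to sample a Gibbs distribution on a bounded domain. Wang, Tu, Wang and Zhu proved a large deviation principle (LDP) for its empirical measure when the skew-symmetric matrix field annihilates the boundary normal. We give a short proof of their theorem, including all the stated properties of the rate function, under the same assumptions on the model. The lower bound, usually the hard part, follows by expanding a square and applying the Markov property. The proof uses no eigenfunction, no differentiability of the cumulant generating function, no change of measure, no convex duality theorem and no earlier result on large deviations. Its only inputs from the theory of partial differential equations are the classical solvability of the Neumann problem and the Sobolev--Poincar\'e inequality.
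\end{abstract}

\section{Introduction}

Given a compact domain $K\subset\R^d$ and a potential $f$, constrained sampling asks for samples from
\begin{equation}\label{eq:target}
\mu(dx)=Z^{-1}e^{-f(x)}\,dx,\quad x\in K,\qquad Z=\int_K e^{-f(x)}\,dx .
\end{equation}
Bayesian regression with a norm constraint on the parameter is a typical example.

\citet{BEL} analyzed \textit{projected Langevin Monte Carlo} for this problem. That algorithm discretizes a reversible diffusion, the \textit{reflected Langevin dynamics}. Without constraints, a non-reversible drift is known to improve convergence, and \citet{RS} measured the gain by large deviations. \citet{DFTWZ} brought non-reversibility to constrained sampling through the \textit{skew-reflected non-reversible Langevin dynamics} (SRNLD), which depends on a skew-symmetric matrix field $J$. \citet{WTWZ} then proposed to choose $J$ with $J\mathbf n=0$ on $\partial K$, where $\mathbf n$ is the outward unit normal. With this choice the reflection is normal, and SRNLD reads
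\begin{equation}\label{eq:sde}
dX_t=-(I_d+J(X_t))\nabla f(X_t)\,dt+\sqrt2\,dW_t-\mathbf n(X_t)\,d\ell_t .
\end{equation}
Here $W$ is a standard Brownian motion, and the boundary local time $\ell$ keeps $X$ in $K$.

The main theorem of \citet[Theorem~1]{WTWZ} concerns the \textit{empirical measure}
\[
L_t=\frac1t\int_0^t\delta_{X_s}\,ds ,
\]
a random element of the space $\calP(K)$ of probability measures on $K$ with the weak topology. It states that $L_t$ satisfies a \textit{large deviation principle} (LDP): roughly, $\Prob(L_t\approx\nu)=e^{-tI(\nu)+o(t)}$. The \textit{rate function} $I$ is the Legendre transform of the \textit{scaled cumulant generating function} $\lambda$. Writing $\nu(g)=\int_K g\,d\nu$, these are
\begin{equation}\label{eq:defs}
\lambda(g)=\lim_{t\to\infty}\frac1t\log\E^x\Big[e^{\int_0^tg(X_s)\,ds}\Big],
\qquad
I(\nu)=\sup_{g\in C(K)}\{\nu(g)-\lambda(g)\}.
\end{equation}
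The theorem also states that $I$ vanishes only at $\mu$ and is infinite unless $\nu\ll\mu$.

The upper bound in such a theorem comes from Markov's inequality. The work lies in the lower bound, for which there are three standard routes.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Spectral Theory:} \citet{WTWZ} identify $\lambda(g)$ as a simple eigenvalue by the Krein--Rutman theorem, differentiate it by analytic perturbation theory, and apply the G\"artner--Ellis theorem. For the properties of $I$ they also use the Donsker--Varadhan variational formula and interior and boundary Harnack inequalities.

\item \textbf{Change of Measure:} Following \citet{DV}, one approximates $\nu$ by regular measures, constructs tilted Markov processes that preserve them, applies an ergodic theorem, and identifies the entropy cost with $I$. \citet{DE} give a control-theoretic version. For a related reflected sampler, \citet{AWWZ} recently obtained the LDP by appeal to Donsker--Varadhan theory.

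\item \textbf{Subadditivity and Duality:} The shortest earlier route known to us starts from a uniform comparison of transition probabilities; see \citet[Chapter~4]{DS} and \citet[Chapter~6]{DZ}. One shows that probabilities of convex sets have exponential rates, removes the dependence on the starting point, and assembles an LDP with an unknown rate function. One then proves that this function is convex, computes its Legendre transform by Varadhan's lemma, and inverts the transform by the Fenchel--Moreau theorem. \citet{CP} give a streamlined version for independent real variables.
\end{enumerate}

In this paper, we start from the same kind of comparison as (iii), which we prove, and replace the rest of that route by a direct computation. The key observation is the following. Suppose that a neighborhood of $\nu$ is described by a vector $F$ of observables with $\nu(F)=0$, and let $S_t=\int_0^tF(X_s)\,ds$. The definition of $I$ gives
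\[
\lambda(\theta\cdot F)\ge-I(\nu)\qquad\text{for \emph{every} vector }\theta .
\]
Over a short block of time, the increment of $-M|S_s|^2/t$ is almost a linear function of the increment of $S$. Its slope is random, but it is known at the start of the block, and the inequality above holds whatever the slope is. Multiplying over blocks gives
\[
\E^x\big[e^{-M|S_t|^2/t}\big]\ge e^{-tI(\nu)-O(\sqrt t)} .
\]
For large $M$, only paths with $S_t/t$ near $0$ can account for an expectation of this size. This is the lower bound, with the rate function already in its final form.

Several ingredients are borrowed. Expanding the squared norm of an accumulated error, so that a hypothesis on each direction yields a conclusion about a ball, is the device behind the approachability theorem of \citet{Blackwell}. Replacing probabilities by penalized exponential moments is standard \citep{DE}, and quadratic penalties also appear in the Hamilton--Jacobi method of \citet{FK}. \citet{BB} derive local LDPs for real-valued processes from a uniform hypothesis on conditional exponential moments, similar in kind to our Lemma~\ref{lem:scgf}. We do not know of an earlier proof of the lower bound by the computation above. Our two lemmas use classical techniques. The first follows \citet{Nash}, whose method is known to be insensitive to incompressible drifts \citep{FKR}. The second is the usual consequence of a uniform comparison of transition probabilities \citep{DS}.

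Section~\ref{sec:main} states the two lemmas and proves the theorem, and Section~\ref{sec:conclude} concludes. Appendix~\ref{app:notation} lists the notation, and Appendix~\ref{app:proofs} proves the lemmas.

\section{Main Results}\label{sec:main}

We work throughout under the three standing assumptions of \citet{WTWZ}. Neither $K$ nor $f$ needs to be convex.

\begin{assumption}[Regularity]\label{a:reg}
For some $\alpha\in(0,1)$, $K$ is the closure of a bounded connected open set $K^\circ\subset\R^d$ with $C^{2,\alpha}$ boundary, $f\in C^{2,\alpha}(K)$, and $J\in C^{1,\alpha}(K;\R^{d\times d})$ with $J^\top=-J$.
\end{assumption}

\begin{assumption}[Boundary Condition]\label{a:bdry}
$J\mathbf n=0$ on $\partial K$.
\end{assumption}

\begin{assumption}[Zero Divergence]\label{a:div}
$\sum_i\partial_iJ_{ij}=0$ in $K^\circ$ for every $j$.
\end{assumption}

The drift in \eqref{eq:sde} is Lipschitz, so the equation has a unique solution, which is a Markov process \citep{LS}. We write $\Prob^x$ for its law started at $x$, and $P_t$ for its transition kernel and semigroup. Its generator acts by
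\[
\calL_Ju=\Delta u-\big((I_d+J)\nabla f\big)\cdot\nabla u
\quad\text{on}\quad
\calD=\{u\in C^{2,\alpha}(K):\nabla u\cdot\mathbf n=0\text{ on }\partial K\}.
\]

\subsection{Preliminaries: Mixing and Invariant Measure}

From here on, the assumptions are used only through the following lemma.

\begin{lemma}[Uniform Mixing]\label{lem:mixing}
The measure $\mu$ in \eqref{eq:target} is the unique invariant probability measure of \eqref{eq:sde}. There are finite numbers $\eps_t$, depending only on $K$, $f$ and $t$, such that $\eps_t\to0$ as $t\to\infty$ and
\begin{equation}\label{eq:mixing}
(1-\eps_t)\,\mu(A)\le P_t(x,A)\le(1+\eps_t)\,\mu(A)
\end{equation}
for all $t>0$, $x\in K$ and Borel sets $A\subset K$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:mixing}.
\end{proof}

\subsection{The Scaled Cumulant Generating Function}

Fix $\tau>0$ with $\eps_\tau\le1/2$. The next lemma says that the limit defining $\lambda$ is reached up to a bounded error in the exponent.

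\begin{lemma}[Exponential Moments]\label{lem:scgf}
For every $g\in C(K)$, the limit $\lambda(g)$ in \eqref{eq:defs} exists, is finite and does not depend on $x$. For all $t>0$ and $x\in K$,
\begin{equation}\label{eq:scgf}
\Big|\log\E^x\Big[e^{\int_0^tg(X_s)\,ds}\Big]-t\lambda(g)\Big|\le\log3+4\tau\|g\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:scgf}.
\end{proof}

Since the bound is uniform in $x$, it also holds for the stationary expectation $\E^\mu=\int\E^x\,\mu(dx)$.

\subsection{Large Deviation Principle}

We can now prove Theorem~1 of \citet{WTWZ}. Their statement lists the existence, finiteness, convexity and differentiability of $\lambda$, and exponential tightness, as hypotheses, which they verify in separate lemmas. We assume none of them.

\begin{theorem}[LDP for Empirical Measures]\label{thm:main}
Under Assumptions~\ref{a:reg}--\ref{a:div}, $(L_t)_{t>0}$ satisfies the LDP in $\calP(K)$ with speed $t$ and the good rate function $I$ in \eqref{eq:defs}, for every initial distribution. More precisely, for every open $G\subset\calP(K)$ and every closed $\Gamma\subset\calP(K)$,
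\begin{align}
\liminf_{t\to\infty}\frac1t\log\inf_{x\in K}\Prob^x(L_t\in G)&\ge-\inf_G I,\label{eq:lower}\\
\limsup_{t\to\infty}\frac1t\log\sup_{x\in K}\Prob^x(L_t\in\Gamma)&\le-\inf_\Gamma I.\label{eq:upper}
\end{align}
Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $I$ is convex and lower semicontinuous, and its sublevel sets are compact;
\item $I\ge0$;
\item $I(\nu)=0$ exactly when $\nu=\mu$;
\item $I(\nu)<\infty$ implies $\nu\ll\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1. Properties (a) and (b).}
The function $I$ is a supremum of continuous affine functions on the compact space $\calP(K)$. One of them, given by $g=0$, is identically zero.

\medskip\noindent\textbf{2. Upper bound.}
Let $r<\inf_\Gamma I$. The open sets $U_g=\{\nu:\nu(g)-\lambda(g)>r\}$, $g\in C(K)$, cover the compact set $\Gamma$, so finitely many of them do. By Markov's inequality and \eqref{eq:scgf},
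\[
\Prob^x(L_t\in U_g)\le e^{-tr-t\lambda(g)}\,\E^x\big[e^{tL_t(g)}\big]\le3e^{4\tau\|g\|_\infty}e^{-tr}.
\]
Summing over the finite cover shows that the left side of \eqref{eq:upper} is at most $-r$. Now let $r\uparrow\inf_\Gamma I$.

\medskip\noindent\textbf{3. Lower bound.}
Fix $\nu\in G$ with $I(\nu)<\infty$. By the definition of the weak topology, there are $k\ge1$, a continuous $F:K\to\R^k$ and $\delta>0$ such that
\[
\nu(F)=0,\qquad|F|\le1,\qquad\{\rho\in\calP(K):|\rho(F)|<\delta\}\subset G .
\]
Choose $M$ with $M\delta^2>I(\nu)$, and put $B=\log3+8\tau M$ and $S_t=\int_0^tF(X_s)\,ds$. For every $\theta\in\R^k$ we have $\nu(\theta\cdot F)=0$, so the definition of $I$ gives $\lambda(\theta\cdot F)\ge-I(\nu)$. By \eqref{eq:scgf},
\begin{equation}\label{eq:block}
\E^y\big[e^{\theta\cdot S_T}\big]\ge e^{-TI(\nu)-B}
\qquad\text{for all }y\in K,\ T>0,\ |\theta|\le2M .
\end{equation}

Cut $[0,t]$ into $N=\lceil\sqrt t\,\rceil$ blocks of length $T=t/N$, and set
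\[
Y_j=e^{-M|S_{jT}|^2/t},\qquad\theta_j=-\frac{2M}{t}S_{jT},\qquad\xi_j=S_{(j+1)T}-S_{jT}.
\]
For $0\le j<N$ we have $|\theta_j|\le2M$ and $|\xi_j|\le T$. Expanding $|S_{jT}+\xi_j|^2$ gives
\[
Y_{j+1}=Y_j\,e^{\theta_j\cdot\xi_j}\,e^{-M|\xi_j|^2/t}\ge Y_j\,e^{\theta_j\cdot\xi_j}\,e^{-MT^2/t}.
\]
Both $Y_j$ and $\theta_j$ are determined by the path up to time $jT$. Condition on that path, and use the Markov property and \eqref{eq:block} with $y=X_{jT}$ and $\theta=\theta_j$. This yields
\[
\E^x[Y_{j+1}]\ge e^{-TI(\nu)-B-MT^2/t}\,\E^x[Y_j].
\]
Since $Y_0=1$, it follows that $\E^x[Y_N]\ge e^{-tI(\nu)-NB-Mt/N}$. On the other hand, $Y_N\le1$ always, and $Y_N\le e^{-M\delta^2t}$ when $L_t\notin G$, because then $|S_t|\ge\delta t$. Therefore, for every $x\in K$,
\begin{equation}\label{eq:finite}
\Prob^x(L_t\in G)\ge e^{-tI(\nu)-(B+M)\lceil\sqrt t\,\rceil}-e^{-M\delta^2t}.
\end{equation}
As $M\delta^2>I(\nu)$, the second term is negligible compared with the first. So the left side of \eqref{eq:lower} is at least $-I(\nu)$, and \eqref{eq:lower} follows by optimizing over $\nu$.

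\medskip\noindent\textbf{4. An entropy inequality.}
We derive (c) and (d) from one inequality, using the averaging over time shifts that is familiar for mixing processes (see, e.g., \citealp{BD}). Let $h\in C(K)$ and $T>0$, and let $N\ge1$ be an integer. Then
\[
\int_0^{NT}\frac{h(X_s)}{T}\,ds=\frac1T\int_0^T\sum_{j=0}^{N-1}h(X_{s+jT})\,ds .
\]
Apply Jensen's inequality to the average over $s$ and use stationarity. Then use the Markov property and the upper bound in \eqref{eq:mixing}. This gives
\[
\E^\mu\Big[e^{\frac1T\int_0^{NT}h(X_s)\,ds}\Big]\le\E^\mu\Big[\prod_{j=0}^{N-1}e^{h(X_{jT})}\Big]\le\big((1+\eps_T)\,\mu(e^h)\big)^N .
\]
Take logarithms, divide by $N$ and let $N\to\infty$ to get $T\lambda(h/T)\le\eps_T+\log\mu(e^h)$. Since $\nu(h/T)\le I(\nu)+\lambda(h/T)$, we obtain
\begin{equation}\label{eq:entropy}
\nu(h)\le TI(\nu)+\eps_T+\log\mu(e^h)\qquad\text{for every }\nu\in\calP(K).
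\end{equation}

\medskip\noindent\textbf{5. Property (c).}
Jensen's inequality under $\E^\mu$ gives $\lambda(g)\ge\mu(g)$ for all $g$, so $I(\mu)=0$. Conversely, let $I(\nu)=0$ and $h\in C(K)$. Sending $T\to\infty$ in \eqref{eq:entropy} gives $s\,\nu(h)\le\log\mu(e^{sh})$ for all $s\in\R$. The two sides agree at $s=0$, hence so do their derivatives there. Thus $\nu(h)=\mu(h)$, and $\nu=\mu$.

\medskip\noindent\textbf{6. Property (d).}
Let $I(\nu)<\infty$, let $A\subset K$ be closed with $\mu(A)=0$, and let $R>0$. Apply \eqref{eq:entropy} with $T=1$ to a sequence of continuous functions decreasing to $R\mathbf 1_A$. Bounded convergence gives $R\,\nu(A)\le I(\nu)+\eps_1$. As $R$ is arbitrary, $\nu(A)=0$. By inner regularity, $\nu$ vanishes on every $\mu$-null Borel set.
\end{proof}

\begin{remark}[Dependence on $J$]
The time $\tau$ can be chosen in terms of $K$ and $f$ alone. Hence, for a given $M$, the finite-time bound \eqref{eq:finite} depends on $J$ only through $I(\nu)$, however strong the non-reversible drift is.
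\end{remark}

\section{Concluding Remarks}\label{sec:conclude}

We proved the LDP of \citet{WTWZ} for SRNLD, with all four properties of the rate function, from one mixing estimate. Both large deviation bounds come from \eqref{eq:scgf}. Its upper half is used once on $[0,t]$ for each of finitely many test functions. Its lower half is used on each block, with a test function determined by the past. Steps~2 and~3 therefore apply to any Markov process with continuous paths on a compact metric space that satisfies an estimate of this form.

The decomposition of $I$ and the variance comparison in \citet{WTWZ} are separate results. We have neither used nor reproved them.

\appendix

\section{Summary of Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$C(K)$, $\calP(K)$ & Continuous real functions and Borel probability measures on $K$\\
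$\nu(g)$ & Integral of a scalar or vector function $g$ against $\nu$\\
$|\cdot|$, $\|\cdot\|_\infty$, $\|\cdot\|_p$ & Euclidean norm, supremum norm, norm of $L^p(\mu)$\\
$\calD$ & Functions in $C^{2,\alpha}(K)$ with zero normal derivative\\
$P_t$, $\widehat P_t$ & Semigroups of \eqref{eq:sde} with the fields $J$ and $-J$\\
$\eps_t$, $\tau$ & Error in \eqref{eq:mixing}, and a time with $\eps_\tau\le1/2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Technical Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mixing}}\label{app:mixing}

We use two textbook facts about a domain $K$ as in Assumption~\ref{a:reg}.
\begin{enumerate}[label=(F\arabic*)]
\item \textbf{Neumann problem} \citep[Chapter~IV, Theorem~5.3]{LSU}. Let $b\in C^\alpha(K;\R^d)$, $\phi\in\calD$ and $t>0$. There is a unique $u\in C^{1+\alpha/2,\,2+\alpha}([0,t]\times K)$ with $\partial_su=\Delta u+b\cdot\nabla u$, $\nabla u\cdot\mathbf n=0$ on $\partial K$, and $u(0,\cdot)=\phi$.

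\item \textbf{Sobolev--Poincar\'e inequality} \citep[Sections~5.6 and~5.8.1]{Evans}. Let $m=\max\{d,3\}$ and $q=2m/(m-2)$. There is $C=C(K)$ such that $\|u\|_{L^q(dx)}\le C\|\nabla u\|_{L^2(dx)}$ for all $u\in C^1(K)$ with $\int_Ku\,dx=0$.
\end{enumerate}
The density of $\mu$ is bounded above and away from zero, and $\|u-\mu(u)\|_q\le2\|u-c\|_q$ for every constant $c$. So (F2) also holds with $\mu$ in place of $dx$. Combined with H\"older's inequality, it gives a constant $\kappa=\kappa(K,f)$ such that
\begin{equation}\label{eq:nash}
\|u\|_2^{2+4/m}\le\|u\|_q^2\,\|u\|_1^{4/m}\le\kappa\,\|\nabla u\|_2^2\,\|u\|_1^{4/m}
\qquad\text{if }u\in C^1(K),\ \mu(u)=0 .
\end{equation}

\noindent\emph{Step 1: duality and invariance.}
We first redo the integration by parts in \citet[Appendix~C]{WTWZ}. The vector field $V=J\nabla(e^{-f})$ satisfies
\[
\nabla\cdot V=\sum_{i,j}\big(\partial_iJ_{ij}\,\partial_je^{-f}+J_{ij}\,\partial_i\partial_je^{-f}\big)=0\ \text{ in }K^\circ,
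\qquad
V\cdot\mathbf n=-\nabla(e^{-f})\cdot J\mathbf n=0\ \text{ on }\partial K,
\]
by the three assumptions. Hence $\int_KV\cdot\nabla(uv)\,dx=0$ for $u,v\in\calD$. Since $e^{-f}\calL_{\pm J}u=\nabla\cdot(e^{-f}\nabla u)\pm V\cdot\nabla u$, the divergence theorem gives
\begin{equation}\label{eq:ibp}
\mu(v\,\calL_Ju)=\mu(u\,\calL_{-J}v),\qquad\mu(u\,\calL_Ju)=-\|\nabla u\|_2^2,\qquad u,v\in\calD .
\end{equation}

Let $\phi\in\calD$, and let $u$ be given by (F1) with $b=-(I_d+J)\nabla f$. By It\^o's formula $u(t-s,X_s)$, $0\le s\le t$, is a martingale, because the Neumann condition removes the local time term. So $P_t\phi=u(t,\cdot)$. In particular, $P_t\phi\in\calD$, and $\partial_tP_t\phi=\calL_JP_t\phi$ is jointly continuous in $(t,x)$. The field $-J$ also satisfies the assumptions, so the same holds for its semigroup $\widehat P_t$, with $\calL_{-J}$ in place of $\calL_J$. By \eqref{eq:ibp}, $s\mapsto\mu\big((P_s\phi)(\widehat P_{t-s}\psi)\big)$ has zero derivative for $\psi\in\calD$. Therefore
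\begin{equation}\label{eq:dual}
\mu(\psi\,P_t\phi)=\mu(\phi\,\widehat P_t\psi),\qquad\phi,\psi\in\calD .
\end{equation}
Taking $\psi=1$ shows that the probability measures $\mu P_t$ and $\mu$ agree on $C_c^\infty(K^\circ)\subset\calD$. Since $\mu(K^\circ)=1$, they are equal. Thus $\mu$ is invariant, and $P_t$ preserves $\mu$-means and contracts $L^1(\mu)$.

\medskip\noindent\emph{Step 2: decay in $L^2$.}
Let $\phi\in\calD$ with $\mu(\phi)=0$ and $\|\phi\|_1\le1$, and put $y(t)=\|P_t\phi\|_2^2$. By \eqref{eq:ibp} and \eqref{eq:nash},
\[
y'=-2\|\nabla P_t\phi\|_2^2\le-\frac2\kappa\,y^{1+2/m}.
\]
So $y$ is nonincreasing, and $(y^{-2/m})'\ge4/(m\kappa)$ as long as $y>0$. Integrating and rescaling $\phi$, we get
\begin{equation}\label{eq:decay}
\|P_t\phi\|_2\le\Big(\frac{m\kappa}{4t}\Big)^{m/4}\|\phi\|_1\qquad\text{if }\phi\in\calD,\ \mu(\phi)=0 .
\end{equation}
The same bound holds for $\widehat P_t$.

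\medskip\noindent\emph{Step 3: the pointwise bound.}
Let $\phi,\psi\in\calD$ be nonnegative, and put $\bar\phi=\phi-\mu(\phi)$ and $\bar\psi=\psi-\mu(\psi)$. Then $\|\bar\phi\|_1\le2\mu(\phi)$ and $\|\bar\psi\|_1\le2\mu(\psi)$. By invariance, \eqref{eq:dual}, the Cauchy--Schwarz inequality and \eqref{eq:decay},
\[
\big|\mu(\psi\,P_t\bar\phi)\big|=\big|\mu\big((P_{t/2}\bar\phi)(\widehat P_{t/2}\bar\psi)\big)\big|\le\eps_t\,\mu(\phi)\,\mu(\psi),
\qquad\eps_t:=4\Big(\frac{m\kappa}{2t}\Big)^{m/2}.
\]
Here $\psi$ can be any nonnegative function in $C_c^\infty(K^\circ)$, and $P_t\bar\phi$ is continuous on $K$. Hence
\[
|P_t\phi(x)-\mu(\phi)|\le\eps_t\,\mu(\phi)\qquad\text{for every }x\in K .
\]
Letting $\phi$ range over the nonnegative functions in $C_c^\infty(K^\circ)$ gives \eqref{eq:mixing} for Borel sets $A\subset K^\circ$. Taking $\phi=1-\chi_j$, where $\chi_j\in C_c^\infty(K^\circ)$ and $0\le\chi_j\uparrow\mathbf 1_{K^\circ}$, gives $P_t(x,\partial K)=0=\mu(\partial K)$. So \eqref{eq:mixing} holds for all Borel sets $A\subset K$.

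Finally, if $\pi$ is any invariant probability measure, integrating \eqref{eq:mixing} against $\pi(dx)$ and letting $t\to\infty$ gives $\pi=\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:scgf}}\label{app:scgf}

Put $u_t(x)=\E^x[\exp\int_0^tg(X_s)\,ds]$. By the Markov property, $P_\tau u_t(x)=\E^x[\exp\int_\tau^{\tau+t}g(X_s)\,ds]$. The two exponents differ by at most $2\tau\|g\|_\infty$. Also, $P_\tau(x,\cdot)\le\frac32\mu\le3P_\tau(y,\cdot)$ by \eqref{eq:mixing}. Hence, for all $x,y\in K$,
\[
u_t(x)\le e^{2\tau\|g\|_\infty}P_\tau u_t(x)\le3e^{2\tau\|g\|_\infty}P_\tau u_t(y)\le3e^{4\tau\|g\|_\infty}u_t(y).
\]
So $a_t=\log\inf_Ku_t$ and $b_t=\log\sup_Ku_t$ satisfy $0\le b_t-a_t\le\log3+4\tau\|g\|_\infty$. Both are bounded in absolute value by $t\|g\|_\infty$, and the Markov property gives
\[
a_{s+t}\ge a_s+a_t,\qquad b_{s+t}\le b_s+b_t .
\]
By Fekete's subadditivity lemma, $a_t/t\to\sup_{s>0}a_s/s$ and $b_t/t\to\inf_{s>0}b_s/s$. Since $b_t-a_t$ is bounded, the two limits are the same finite number $\lambda(g)$. Thus both $t\lambda(g)$ and $\log u_t(x)$ lie in $[a_t,b_t]$. This proves \eqref{eq:scgf}, and with it the lemma. \qed

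\end{document}
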